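# A Short Proof of the Markdown and Regret Guarantees for Pricing with Long-term Reference Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Tang (2024) study a seller whose customers compare each price with the average of all earlier prices. They show that markdown pricing is near-optimal, and that an unknown linear demand model can be learned with regret $\widetilde O(\bar p^{3.5}\sqrt T)$, where $\bar p$ is the highest feasible price.

We give short, self-contained proofs of both guarantees. The main observation is that the relevant revenue function is concave in the *squared* prices, although it need not be concave in the prices. One midpoint inequality then shows that optimizing an estimated model loses revenue quadratically in the estimation error. Three sample averages suffice for the estimate. The same argument applies to the original algorithm, and with a stopping rule it gives regret $\widetilde O(\bar p\sqrt T+\bar p^2)$ uniformly over all instances.

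## 1 Introduction

Customers judge a price partly by the prices that came before it. In the *averaging reference mechanism* (ARM) of Agrawal and Tang (2024), their benchmark is the running average of the whole price history. Early prices then affect demand throughout the horizon, and even the best fixed price can lose revenue linear in $T$. A seller who does not know the demand model has to learn an entire price curve.

Agrawal and Tang prove two theorems about this problem: a markdown curve is optimal or nearly so, and such a curve can be learned with $\widetilde O(\sqrt T)$ regret. The hardest step is to bound the revenue lost when the curve is computed from inexact parameters. They describe the curve by a linear system, bound the spectrum and the inverse of its matrix, and perturb the system. They then distinguish three cases, according to when the true and estimated curves leave the price cap.

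This step can be done without knowing what the curve looks like. It is enough to compare two curves with their coordinatewise root mean square.

### 1.1 Our Contributions and Results

**(Near-)optimality of markdown pricing.** Theorem 1 recovers the first theorem of Agrawal and Tang for arbitrary base demand. Their proof uses two exchange arguments, each with several cases. Ours uses one exchange inequality with no cases, and reduces loss-averse customers to gain-seeking ones.

**Learning and regret minimization.** Theorem 2a recovers their regret guarantee with a simpler algorithm and a smaller power of $\bar p$. Lemma 3.3 and Proposition 2 replace the sensitivity analysis described above. A fixed schedule of three prices replaces bandit gradient ascent, martingale concentration and reference price resets. The proofs of Theorems 1 and 2a are complete in the main text and use no outside result.

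**Scope of the guarantee.** The constant in Theorem 2a depends on the market size. Theorem 2b removes this dependence by adding a stopping rule. Proposition 1 proves the bound $\widetilde O(\bar p^{3.5}\sqrt T)$ for the original algorithm, under two parameter conditions that the original proof also uses. That algorithm needs some such condition (Remark 2), while Theorem 2 needs neither.

### 1.2 Related Work

**Dynamic pricing and learning with reference effects.** Popescu and Wu (2007) study exponentially smoothed reference prices, and den Boer and Keskin (2022) study learning with reference effects. Without reference effects, regret of order $\sqrt T$ is unavoidable, and it is attained up to logarithms by estimating demand at test prices (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014).

The closest work is Agrawal and Tang (2024), and we know of no other proof of their theorems. We keep several of their ideas: exchanging adjacent prices, comparing with the highest starting reference price, exploring below the reference price, and committing to one curve afterwards.

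**Hidden convexity.** Passing to squared variables is a known device for quadratic programs whose coefficients have suitable signs. It underlies the exact relaxations of Zhang (2000) and Kim and Kojima (2003); see Burer et al. (2025) for related results and multi-product pricing. We observe that ARM revenue has this sign pattern, and that it yields a growth bound whose constant does not depend on $T$.

**Stability of optimizers.** Deducing stability from quadratic growth is standard (Bonnans and Shapiro 2000, Section 4.4), and Proposition 2 follows that pattern. Mania et al. (2019) prove an analogous quadratic loss bound in linear-quadratic control.

## 2 Problem Formulation

We use the model of Agrawal and Tang (2024), with horizon $T\ge2$. In round $t$ the seller posts $p_t\in[0,\bar p]$ and observes demand $D(p_t,r_t)+\varepsilon_t$, where
$$D(p,r)=H(p)+\eta^+(r-p)^+-\eta^-(p-r)^+,\qquad \eta^+,\eta^-\ge0 .$$
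The shocks $\varepsilon_t$ are i.i.d. with mean zero. Their analysis uses bounded shocks; we need only a finite variance $\sigma^2$.

**The reference-price dynamics.** The starting reference price $r_1\in[0,\bar p]$ is known, and
$$r_{t+1}=\frac{t\,r_t+p_t}{t+1}.$$
A price curve $\mathbf p=(p_\tau,\dots,p_T)$ started from $r_\tau=r$ earns $V^{\mathbf p}(r,\tau)=\sum_{t=\tau}^T p_tD(p_t,r_t)$. The supremum over curves is $V^*(r,\tau)$, and we omit $\tau$ when it equals 1. A *markdown* curve is a non-increasing one. We write $\mathbf p^\downarrow$ for the non-increasing rearrangement of $\mathbf p$.

**Learning under unknown parameters.** In the learning problem $H(p)=b-ap$, and $(a,b,\eta^+,\eta^-)\in[0,1]^4$ is unknown. The regret of an algorithm that posts $\mathbf p$ is $V^*(r_1)-\mathbb E[V^{\mathbf p}(r_1)]$. An *instance* is a parameter vector satisfying the two assumptions of the original paper.

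**Assumption 2.1.** $D(p,r)\ge0$ on $[0,\bar p]^2$. Equivalently, $(a+\eta^-)\bar p\le b$.

**Assumption 2.2.** $a>0$, and $b/(2a)\le\bar p-\delta$ for a constant $\delta>0$.

In particular $b>0$ and $\bar p\ge\delta$. The largest expected demand is
$$\bar D=b+\eta^+\bar p\le1+\bar p .$$

**Choice of units.** Divide all prices by $\bar p$, replace $H$ by $H(\bar p\,\cdot)$, and multiply $\eta^\pm$ by $\bar p$. This preserves all demands, and hence $b$, $\bar D$ and $\sigma$. It divides all revenues by $\bar p$.

Theorems 1 and 2 and Proposition 1 are stated and discussed in the original units. Everywhere else **we take $\bar p=1$**, and no longer assume $\eta^+\le1$. In these units an instance satisfies
$$0\le p\,D(p,r)\le\bar D=b+\eta^+,\qquad a+\eta^-\le b. \tag{1}$$
Norms are Euclidean. Constants in $O(\cdot)$ are absolute unless we say otherwise.

## 3 Characterizing (Near-)Optimal Pricing

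### 3.1 The (Near) Optimality of Markdown Pricing

**Theorem 1.** *Fix any base demand $H$, any $r_1\in[0,\bar p]$ and any price curve $\mathbf p$.*

- **1a.** *If $\eta^+\ge\eta^-$, then $V^{\mathbf p^\downarrow}(r_1)\ge V^{\mathbf p}(r_1)$.*
- **1b.** *If $\eta^+<\eta^-$, then $V^{\mathbf p^\downarrow}(r_1)\ge V^{\mathbf p}(r_1)-\eta^-\bar p(\bar p-r_1)(1+\ln T)$.*

Taking $\mathbf p$ optimal gives Theorem 1 of Agrawal and Tang. The two parts are the case $\tau=1$ of the next two lemmas.

**Lemma 3.1 (Sorting).** *If $\eta^+\ge\eta^-$, then $V^{\mathbf p^\downarrow}(r,\tau)\ge V^{\mathbf p}(r,\tau)$ for all $H$, $r$, $\tau$ and $\mathbf p$.*

*Proof.* It suffices to show that swapping $p_t=x$ and $p_{t+1}=y$ does not lower revenue when $x<y$. The swap preserves $\sum_s p_sH(p_s)$ and every reference price except $r_{t+1}$.

Put $u=r_t-x$, $v=r_t-y$ and $h=1/(t+1)$, and call $r_s-p_s$ the gap in round $s$. The swap changes the gap at price $y$ from $v-hu$ to $v$, and the gap at price $x$ from $u$ to $u-hv$. A gap $z$ adds $\eta^-z+(\eta^+-\eta^-)z^+$ to demand. So revenue changes by
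$$\eta^-h\,(yu-xv)+(\eta^+-\eta^-)\Big(y\big[v^+-(v-hu)^+\big]-x\big[u^+-(u-hv)^+\big]\Big).$$
Here $yu-xv=r_t(y-x)$. The first square bracket is at least $hv^+$, because $v-hu\le(1-h)v$. The second is at most $hv^+$, because $z\mapsto z^+$ is subadditive. The change is therefore at least
$$h\,(y-x)\big(\eta^-r_t+(\eta^+-\eta^-)v^+\big)\ge0. \qquad\blacksquare$$

**Remark 1.** If also $\eta^->0$ and $r_1>0$, the gain is strictly positive, so every optimal curve is a markdown curve.

For general $\eta^\pm$ we compare with loss-neutral customers who start from the highest reference price. Given $\tau$, define
$$W(\mathbf p)=\sum_{t=\tau}^Tp_t\big(H(p_t)+\eta^+(\bar r_t-p_t)\big),\qquad \bar r_t=\frac1t\Big(\tau+\sum_{s=\tau}^{t-1}p_s\Big).$$

**Lemma 3.2 (Comparison).** *For all $H$, $\eta^\pm$, $r$, $\tau$ and $\mathbf p$,*
$$V^{\mathbf p}(r,\tau)\ \le\ W(\mathbf p^\downarrow)\ \le\ V^{\mathbf p^\downarrow}(r,\tau)+\max\{\eta^+,\eta^-\}\,(1-r)\,\tau\,(1+\ln T).$$

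*Proof.* A markdown curve started from reference price 1 never exceeds its own reference price. Hence $V^{\mathbf p^\downarrow}(1,\tau)=W(\mathbf p^\downarrow)$, whatever the value of $\eta^-$.

For the first inequality, raise $r$ to 1, then set $\eta^-$ to 0, then sort $\mathbf p$. The first two changes lower no demand, and the third does not lower revenue by Lemma 3.1.

For the second, lowering the starting reference price from 1 to $r$ lowers $r_t$ by $\tau(1-r)/t$. Since $D$ is $\max\{\eta^+,\eta^-\}$-Lipschitz in $r$, summing over $t$ gives the bound. $\blacksquare$

### 3.2 The Near-optimal Markdown Price Curve

For linear demand, $W=W_{\theta^*}$ with $\theta^*=(b,\ a+\eta^+,\ \eta^+)$, where
$$W_\theta(\mathbf p)=\sum_t\Big(\theta_1+\frac{\theta_3\tau}{t}\Big)p_t-\theta_2\sum_tp_t^2+\theta_3\sum_{s<t}\frac{p_sp_t}{t}. \tag{2}$$
All indices run from $\tau$ to $T$. This function is linear in $\theta$, and its derivative in $p_t$ is
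$$\partial_tW_\theta(\mathbf p)=\theta_1-2\theta_2p_t+\theta_3\Big(\bar r_t+\sum_{s>t}\frac{p_s}{s}\Big). \tag{3}$$

For every $\theta\in\mathbb R_+^3$, $W_\theta$ is the revenue of a model with $\eta^+=\eta^-=\theta_3$. By compactness and Lemma 3.1, some markdown curve $\mathbf p^\theta$ maximizes it over $[0,1]^{T-\tau+1}$. If $\theta_1=\theta_3=0$ we take $\mathbf p^\theta=\mathbf 0$. Otherwise the maximizer is unique, by the next lemma.

In the variables $p_t^2$, the three sums in (2) consist of square roots, linear terms and geometric means. So $W_\theta$ is concave in these variables. The square roots give the following quantitative form, which is the key step of the paper.

**Lemma 3.3 (Quadratic growth).** *Let $\theta\in\mathbb R_+^3$ and $\beta=\theta_1+\theta_3\tau/T$. Every price curve $\mathbf p$ satisfies*
$$W_\theta(\mathbf p^\theta)-W_\theta(\mathbf p)\ge\frac\beta4\,\|\mathbf p-\mathbf p^\theta\|^2 .$$

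*Proof.* Write $\mathbf q=\mathbf p^\theta$, and define a feasible curve $\mathbf m$ by $m_t=\sqrt{(p_t^2+q_t^2)/2}$. Then
$$m_t\ge\frac{p_t+q_t}{2}+\frac{(p_t-q_t)^2}{8},\qquad m_t^2=\frac{p_t^2+q_t^2}{2},\qquad m_sm_t\ge\frac{p_sp_t+q_sq_t}{2}.$$
The first relation holds because $m_t^2-\big(\frac{p_t+q_t}2\big)^2=\frac{(p_t-q_t)^2}4$ and $m_t+\frac{p_t+q_t}2\le2$. The third is Cauchy–Schwarz. Substituting them into the three sums in (2) gives
$$W_\theta(\mathbf q)\ge W_\theta(\mathbf m)\ge\frac{W_\theta(\mathbf p)+W_\theta(\mathbf q)}2+\frac\beta8\|\mathbf p-\mathbf q\|^2 .\qquad\blacksquare$$

**Computing the curve.** The next lemma, proved in Appendix A, shows that $\mathbf p^\theta$ can be found by solving at most $T$ linear feasibility problems. It is not used in the proof of Theorem 2a.

**Lemma 3.4.** *Let $\theta\in\mathbb R_+^3$ with $(\theta_1,\theta_3)\ne(0,0)$. Then all prices in $\mathbf p^\theta$ are positive. Take the smallest $k\in\{\tau,\dots,T+1\}$ for which the linear system*
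$$p_t=1\quad(t<k),\qquad \partial_tW_\theta(\mathbf p)=0\quad(t\ge k)$$
*has a solution with all prices in $[0,1]$. That solution is $\mathbf p^\theta$.*

## 4 Learning and Optimization under Demand Uncertainty

### 4.1 The Learning Challenges

**Estimating the parameters.** Demand has a kink at $p=r$, and the reference price drifts while the seller explores. However, the seller can compute $r_t$, and whenever $p_t\le r_t$,
$$D(p_t,r_t)=\theta_1^*-\theta_2^*p_t+\theta_3^*r_t. \tag{4}$$
This is a linear regression with known covariates. The drift is useful, since it identifies $\theta_3^*$.

**Recovering from exploration.** Exploration affects all later reference prices. By Lemma 3.2, this multiplies its cost by only a logarithmic factor, so the seller need not undo it.

### 4.2 The Learning Algorithm

For an integer $n\ge1$, let $B_j=\{jn,\dots,(j+1)n-1\}$. The following routine occupies rounds $n$ to $5n-1$.

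> **Probe$(n)$.**
> 1. Post the prices $1,\ \frac12,\ 0,\ 0$ on the blocks $B_1,B_2,B_3,B_4$, respectively.
> 2. Let $Y_j$ be the average observed demand on $B_j$, and $\rho_j$ the average reference price.
> 3. Return the coordinatewise positive part $\hat\theta$ of the solution $\theta$ to
> $$\begin{pmatrix}1&-\frac12&\rho_2\\ 1&0&\rho_3\\ 1&0&\rho_4\end{pmatrix}\theta=\begin{pmatrix}Y_2\\ Y_3\\ Y_4\end{pmatrix}. \tag{5}$$

> **Algorithm 1.** Let $n=\lceil\sqrt T\rceil$. Post price 1 before round $n$, and run Probe$(n)$. From round $\tau=5n$ on, post the curve $\mathbf p^{\hat\theta}$.

The *adaptive version* runs Probe$(n)$ for $n=1,5,25,\dots$ in succession. After the first probe with $n(\hat\theta_1+\hat\theta_3)\ge\sqrt T$, it posts $\mathbf p^{\hat\theta}$ from round $\tau=5n$ on. Both versions halt when the horizon ends.

## 5 Regret Analysis

**Theorem 2.** *For every instance and every $r_1\in[0,\bar p]$:*

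- **2a.** *Algorithm 1 has regret $O\big(\bar p\,(\bar D\ln T+\sigma^2/b)\sqrt T\big)$.*
- **2b.** *Its adaptive version has regret $O\big(\bar p\,((1+\sigma^2)\sqrt T+\bar D)\ln T\big)$.*

Since $\bar D\le1+\bar p$ and $\bar p\ge\delta$, both bounds are $\widetilde O(\bar p^2\sqrt T)$. They therefore imply the rate $\widetilde O(\bar p^{3.5}\sqrt T)$ in Theorem 2 of Agrawal and Tang. In 2b the hidden constant is the same for all instances. Its $\sqrt T$ term is also linear in $\bar p$, which answers their question of whether the power of $\bar p$ can be reduced.

Our analysis applies to their algorithm too. It uses gradient steps of size $1/(\lambda s)$, where $\lambda$ is a lower bound on the curvature $2(a+\eta^+)$ of single-round revenue. Their proof takes $\lambda=1/(2\bar p)$ and uses
$$\tfrac14\le(a+\eta^+)\,\bar p\le b. \tag{6}$$
The left inequality says that this $\lambda$ is a valid lower bound. The right one enters through their policy parameter space, and it follows from Assumption 2.1 when $\eta^+\le\eta^-$.

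**Proposition 1.** *Run the algorithm of Agrawal and Tang, as specified in Appendix B.2, with $T_1=\widetilde\Theta\big(\bar p^2\sqrt{T/(1+\bar p)}\big)$. For every fixed instance and every fixed $0<\lambda\le2(a+\eta^+)$, its regret is $\widetilde O(\sqrt T)$. Under (6) and with $\lambda=1/(2\bar p)$, its regret is $\widetilde O(\bar p^{3.5}\sqrt T)$, with a constant depending only on $\delta$ and $\sigma$.*

We prove Theorem 2a below. Theorem 2b and Proposition 1 reuse the same steps and are proved in Appendix B.

### 5.1 Proof of Theorem 2a

**Step 1: Bounding the estimation error.**

**Lemma 5.1.** *After any deterministic prices in rounds $1,\dots,n-1$, Probe$(n)$ returns an estimate with $\mathbb E\|\hat\theta-\theta^*\|^2=O(\sigma^2/n)$.*

*Proof.* Block $B_1$ gives $r_{2n}\ge\frac12$, and posting $\frac12$ keeps $r_t\ge\frac12$ through round $3n$. So (4) holds on $B_2$, $B_3$ and $B_4$. Hence $\theta^*$ satisfies each equation in (5) up to an average of $n$ shocks.

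For $t\in B_3$,
$$r_t-r_{t+n}=3n\,r_{3n}\Big(\frac1t-\frac1{t+n}\Big)\ge\frac{3n}{2}\cdot\frac{n}{4n\cdot5n}=\frac3{40}.$$
The matrix in (5) thus has entries in $[-1,1]$ and a determinant of absolute value $(\rho_3-\rho_4)/2\ge3/80$. By Cramer's rule its inverse has norm $O(1)$. Taking positive parts does not increase the error, since $\theta^*\ge0$. $\blacksquare$

**Step 2: Bounding the loss from an estimated parameter.** For curves that start in round $\tau$, let
$$\ell_\tau(\hat\theta)=W_{\theta^*}(\mathbf p^{\theta^*})-W_{\theta^*}(\mathbf p^{\hat\theta}).$$

**Proposition 2.** *For every $\hat\theta\in\mathbb R_+^3$,*
$$\ell_\tau(\hat\theta)\le\frac{40\,T\,\|\hat\theta-\theta^*\|^2}{b+\eta^+\tau/T}.$$

*Proof.* Put $\Delta=\theta^*-\hat\theta$, $\ell=\ell_\tau(\hat\theta)$ and $\beta=b+\eta^+\tau/T$. By (3) and Cauchy–Schwarz, at every feasible curve,
$$\|\nabla W_\Delta\|^2\le\|\Delta\|^2\sum_{t=1}^T\Big(5+\big(1+\ln\tfrac Tt\big)^2\Big)\le10\,T\,\|\Delta\|^2,$$
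where we used $\int_0^1(1-\ln x)^2\,dx=5$. Now $W_{\theta^*}=W_{\hat\theta}+W_\Delta$, and $\mathbf p^{\hat\theta}$ maximizes $W_{\hat\theta}$. Therefore
$$\ell\le W_\Delta(\mathbf p^{\theta^*})-W_\Delta(\mathbf p^{\hat\theta})\le\sqrt{10T}\,\|\Delta\|\,\|\mathbf p^{\theta^*}-\mathbf p^{\hat\theta}\|\le\sqrt{10T}\,\|\Delta\|\sqrt{4\ell/\beta}.$$
The last inequality is Lemma 3.3. Solving for $\ell$ gives the claim. $\blacksquare$

**Step 3: Putting it together.** Let $\mathbf p$ consist of arbitrary prices before round $\tau$, followed by $\mathbf p^{\hat\theta}$. By (1) and the first inequality of Lemma 3.2,
$$V^*(r_1)\le\bar D\tau+W_{\theta^*}(\mathbf p^{\theta^*}).$$
By (1) and the second inequality, applied to the markdown curve $\mathbf p^{\hat\theta}$,
$$V^{\mathbf p}(r_1)\ge W_{\theta^*}(\mathbf p^{\hat\theta})-\bar D\tau(1+\ln T).$$
So on every sample path,
$$V^*(r_1)-V^{\mathbf p}(r_1)\le\bar D\,\tau\,(2+\ln T)+\ell_\tau(\hat\theta). \tag{7}$$
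If the horizon ends during exploration, (7) holds with $\tau=T$ and without the last term.

For Algorithm 1 we have $\tau\le5n$. Lemma 5.1 and Proposition 2 bound the expectation of (7) by
$$O\Big(\bar D\,n\ln T+\frac{\sigma^2T}{b\,n}\Big).$$
Setting $n=\lceil\sqrt T\rceil$ and multiplying by $\bar p$ proves Theorem 2a. $\blacksquare$

## 6 Conclusions and Future Directions

Two elementary inequalities account for both guarantees. The exchange inequality reduces asymmetric reference effects to a single quadratic objective. The root-mean-square inequality shows that the maximizer of this objective is stable under estimation error.

**Algorithm design.** The factor $\ln T$ in Theorem 2 comes only from Lemma 3.2. We do not know whether it is necessary.

**Customer behavior.** Lemma 3.3 uses only the signs in (2), so it extends to any reference price that is a non-negative linear combination of past prices. Lemma 3.1 uses equal weights. A substitute for it would be the main step toward other memory models.

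## Appendix A. Missing Proofs in Section 3

*Proof of Lemma 3.4.* By (3), $\partial_tW_\theta>0$ at any feasible curve with $p_t=0$. So $\mathbf p^\theta$ is positive, and so is every feasible solution of any of the systems.

Let $k^*$ be the first round with $p_t^\theta<1$, or $T+1$ if there is none. Since $\mathbf p^\theta$ is a markdown curve, its prices from $k^*$ on lie in $(0,1)$. Hence it solves the system for $k^*$.

Now let $\mathbf p$ be a feasible solution for some $k\le k^*$. In the variables $p_k^2,\dots,p_T^2$, it is a stationary point of a concave function. So it maximizes $W_\theta$ among curves that equal 1 before round $k$. These curves include the unique global maximizer $\mathbf p^\theta$, and therefore $\mathbf p=\mathbf p^\theta$. $\blacksquare$

## Appendix B. Missing Proofs in Section 5

### B.1 Proof of Theorem 2b

We first replace the denominator in Proposition 2 by $\bar D$.

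**Lemma B.1.** *For all $\tau$ and all $\hat\theta\in\mathbb R_+^3$, we have $\ell_\tau(\hat\theta)\le\bar DT$ and $\ell_\tau(\hat\theta)=O\big(T\|\hat\theta-\theta^*\|^2/\bar D\big)$.*

*Proof.* On markdown curves, $W_{\theta^*}(\mathbf p)=V^{\mathbf p}(1,\tau)\in[0,\bar DT]$. This gives the first bound, and also the second when $\|\hat\theta-\theta^*\|\ge\bar D/20$. Proposition 2 gives the second when $b\ge\bar D/10$.

In the remaining case, (1) shows that both $\theta=\theta^*$ and $\theta=\hat\theta$ satisfy $\theta_3\ge0.85\bar D$ and $\theta_2\le1.05\bar D\le\frac32\theta_3$. Suppose $p_k^\theta<1$. Then $p_t^\theta\in(0,1)$ for all $t\ge k$. By second-order optimality, the quadratic part of (2) is non-positive at the vector $v_t=t^{-1/2}\mathbf 1\{t\ge k\}$. With $L=\sum_{t=k}^T1/t$, this gives
$$\tfrac32L\ \ge\ \sum_{t=k}^Tt^{-3/2}\sum_{s=k}^{t-1}s^{-1/2}\ \ge\ \sum_{t=k}^T2\big(\sqrt t-\sqrt k\big)t^{-3/2}\ \ge\ 2L-6,$$
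where we used $\sum_{t\ge k}t^{-3/2}\le3/\sqrt k$. Hence $\ln(T/k)\le L\le12$.

Both curves therefore equal 1 before round $\tau'=\max\{\tau,\lceil e^{-12}T\rceil\}$. Their tails are the maximizers for starting round $\tau'$, so $\ell_\tau(\hat\theta)=\ell_{\tau'}(\hat\theta)$. At $\tau'$, the denominator in Proposition 2 is at least $e^{-12}\bar D$. $\blacksquare$

*Proof of Theorem 2b.* Let $n$ range over the powers of 5 with $5n\le T$. Let $\hat\theta^{(n)}$ be the estimate that Probe$(n)$ would return, with the same shocks, if probing never stopped. Put $e_n=\|\hat\theta^{(n)}-\theta^*\|$. Then $\mathbb E e_n^2=O(\sigma^2/n)$ by Lemma 5.1. The test statistic $n(\hat\theta_1^{(n)}+\hat\theta_3^{(n)})$ is within $2ne_n$ of $n\bar D$. We bound the two terms of (7).

*Exploration.* Either $\tau\le5$, or $\tau\le25n$ for some $n$ that failed the test. This includes the case where the algorithm never commits and $\tau=T$. A failed test implies $n\bar D\le\sqrt T+2ne_n$. Summing a geometric series,
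$$\mathbb E[\bar D\tau]\le5\bar D+25\sqrt T+50\sum_nn\,\mathbb Ee_n=O\big(\bar D+(1+\sigma)\sqrt T\big).$$

*Exploitation.* Consider the expected loss on the event that the algorithm commits after Probe$(n)$.

- If $n\bar D\ge\sqrt T/2$, it is $O\big(\sigma^2T/(n\bar D)\big)$ by Lemma B.1.
- If $n\bar D<\sqrt T/2$, passing the test requires $ne_n\ge\sqrt T/4$. By Markov's inequality this has probability $O(\sigma^2n/T)$. The loss is at most $\bar DT$, so the contribution is $O(\sigma^2n\bar D)$.

Each family of bounds is a geometric series with sum $O(\sigma^2\sqrt T)$. Substitute into (7) and multiply by $\bar p$. $\blacksquare$

### B.2 Proof of Proposition 1

**The algorithm.** We work with $\bar p=1$, so the margin $\delta$ becomes $\gamma=\delta/\bar p$ and $\lambda$ is multiplied by $\bar p$. The assumptions give $\frac12\le\frac b{2a}\le1-\gamma$.

The algorithm uses two target reference prices in $(1-\gamma,1]$. We take $r=1-2\gamma/3$ and then $r=1-\gamma/3$. For each target it sets $d=(r-1+\gamma)/2\ge\gamma/6$, starts at any $x_1\in[d,r-d]$, and repeats the following for $s=1,\dots,T_1$.

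1. Until $r_t=r$, post the feasible price nearest to $r+t(r-r_t)$.
2. Draw a uniform sign $\kappa$ and post $x_s+\kappa d$. Let $g_s$ be $\kappa/d$ times the observed revenue.
3. Let $x_{s+1}$ be the projection of $x_s+g_s/(\lambda s)$ onto $[d,r-d]$.

The step size is the one in the original analysis; the original pseudocode has $1/(2\bar ps)$ in place of $2\bar p/s$.

Let $\hat x(r)$ be the average of $x_1,\dots,x_{T_1}$. The algorithm fits $\hat x(r)=\hat C_1r+\hat C_2$ through the two targets, and we replace any negative coefficient by zero. It then posts the curve given by the linear systems of Lemma 3.4 for $\theta=(\hat C_2,\frac12,\hat C_1)$. Scaling $\theta$ does not change the maximizer, so this curve is $\mathbf p^{\hat\theta}$ with
$$\hat\theta=c\,(2\hat C_2,\ 1,\ 2\hat C_1),\qquad c=a+\eta^+ .$$

**Length of exploration.** Posting $p$ adds $r-p$ to the deficit $t(r-r_t)$. So a deficit $z\ge0$ is cleared in at most $\lceil3z/\gamma\rceil$ rounds. Each gradient step leaves a deficit in $[0,1]$. The initial deficit lies in $[-\frac13,1]$, and is cleared in one round if negative. Changing target in round $t$ adds $t\gamma/3$, which takes $O(t)$ more rounds. Hence $\tau=O(T_1/\gamma)$.

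**Estimation error.** We use the gradient estimate of Shamir (2013) and the mean-square recursion of Rakhlin et al. (2012). On $[0,r]$, single-round revenue is a quadratic with leading coefficient $-c$ and maximizer
$$x^*=C_1^*r+C_2^*,\qquad C_1^*=\frac{\eta^+}{2c},\quad C_2^*=\frac b{2c}.$$
This point is a weighted average of $b/(2a)$ and $r/2$, so it lies in $[d,r-d]$. Central differences are exact for quadratics, so
$$\mathbb E[g_s\mid x_s]=-2c\,(x_s-x^*),\qquad \mathbb Eg_s^2\le(\bar D^2+\sigma^2)/d^2 .$$

Put $M=36(\bar D^2+\sigma^2)/(\lambda\gamma)^2$ and $w_s=\mathbb E(x_s-x^*)^2$. Projection does not increase the distance to $x^*$, and $\lambda\le2c$. Thus
$$w_1\le\frac{\mathbb Eg_1^2}{\lambda^2}\le M,\qquad w_{s+1}\le\Big(1-\frac2s\Big)w_s+\frac M{s^2}.$$
So $w_2\le M$, and $w_s\le2M/s$ by induction. Minkowski's inequality gives $\mathbb E(\hat x(r)-x^*)^2\le8M/T_1$. The targets are $\gamma/3$ apart and $\theta^*=c\,(2C_2^*,1,2C_1^*)$, so
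$$\mathbb E\|\hat\theta-\theta^*\|^2=O\big(c^2M/(\gamma^2T_1)\big).$$

**Putting it together.** By (7) and Proposition 2, the regret is
$$O\Big(\frac{\bar D\,T_1\ln T}{\gamma}+\frac{c^2(\bar D^2+\sigma^2)\,T}{b\,\lambda^2\gamma^4\,T_1}\Big).$$
This proves the first claim. In the setting of the second, $\lambda=\frac12$, $\frac14\le c\le b\le1$ and $\bar D\le2$. In the original units the bound becomes $O(\bar p^2T_1\ln T+\bar p^5T/T_1)$, with a constant depending on $\delta$ and $\sigma$. Since $T_1=\widetilde\Theta(\bar p^{1.5}\sqrt T)$, both terms are $\widetilde O(\bar p^{3.5}\sqrt T)$. $\blacksquare$

**Remark 2.** With a fixed $\lambda$, this algorithm cannot satisfy the bound uniformly over all instances. Take $\bar p=1$, $\delta=\frac14$, $\sigma=\eta^\pm=0$, $a=b=(\ln T)^{-2}$ and $x_1=\frac14$. The iterates move by $O(b\ln T)=o(1)$ in total, so $(\hat C_1,\hat C_2)\to(0,\frac14)$. The committed prices are positive, so optimality gives $\partial_tW_{\hat\theta}\ge0$. By (3), $p_t\le\frac14+o(1)$ for $t\ge T/2$. The optimal price is $\frac12$, so the regret is $\Omega(T/\ln^2T)$. Theorem 2b covers these instances.
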